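# A Short Proof that Model Checking HyperSL[SPE] Is Decidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyper Strategy Logic (HyperSL) quantifies over strategies in a multi-agent system and compares the paths they produce. Beutner and Finkbeiner showed that model checking its single-path-elimination fragment, HyperSL[SPE], is decidable on finite game structures, and lies in $2m$-EXPTIME when the formula and each nested state formula have at most $m$ quantifier blocks. We give a short proof of both statements. We describe a block by the sets of states it can force in one step, and thereby replace it with two quantifiers over infinite words. The only results we import are the translation of LTL into automata and the determinization of word automata. The proof uses no alternating automata and never translates strategies from one game to another. The form of determinacy it needs is proved by a three-case induction, which also supplies the last step of the time bound.

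## 1 Introduction

Strategy logic [12] describes what agents can achieve by quantifying over their strategies. Hyperproperties describe how several executions of a system relate to each other. HyperSL, introduced by Beutner and Finkbeiner [3], can do both. For a system with three agents, consider

$$\underbrace{\exists x.\,\forall y.\,\exists z.}_{\flat_1}\ \underbrace{\forall u.}_{\flat_2}\ \big(\mathsf G(\mathit{safe}_{\pi_2}\to \mathit{safe}_{\pi_1})\big)\,[\pi_1:(x,y,z),\ \pi_2:(u,u,u)].$$

The first block produces a path $\pi_1$. This path must be safe at every time at which the agents could be safe by sharing a single strategy. Each block serves exactly one path, which places the formula in the fragment HyperSL[SPE].

The main theorem of [3] says that model checking this fragment is decidable. The obstacle lies inside a block: the strategy $z$ may depend on all of $y$, and each strategy is an infinite tree of decisions, which a word automaton cannot read.

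**The Original Proof.** In [3], each block is simulated by an alternating automaton. To prove the simulation correct, the authors build an infinite concurrent multi-player parity game and translate strategies into it and back. They then cite a positional determinacy theorem for such games [11] to obtain Skolem functions. Finally, they turn Skolem functions into run DAGs and run DAGs into Skolem functions.

**Guides.** We retain just one piece of information about a block: which sets of successor states it can force when its quantifiers range over *actions*. A *guide* is an infinite word that prescribes such sets, so that every path obeying the prescription satisfies the objective. We show that

$$\text{the block holds}\iff \exists\text{ word } r.\ \forall\text{ paths } p \text{ that follow } r.\ \ p\text{ satisfies the objective}.$$

The implication from right to left is an exchange of quantifiers (Lemma 1). The converse needs no second construction. If the block has no guide, then its negation has one (Lemma 2), and the same exchange applies. The right-hand side quantifies only over words, so ordinary automata can check it (Lemma 3).

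**Model Checking.** This gives decidability for finite game structures, with arbitrary alternation and strategy sharing inside each block, and with nested closed formulas of the fragment (Theorem 1). Each of the two word quantifiers costs one exponential, which leads to the $2m$-EXPTIME bound of [3] (Theorem 2). The lower bound and the undecidability results of [3] are separate statements that we do not treat.

## 2 Related Work

We keep the outer loop of [3], which removes blocks from the inside out, and its product of the system with a deterministic automaton. Both go back to the algorithm for HyperATL\* [2]. What we replace is the elimination of a block and its correctness proof. Later work relates HyperSL to strategy logic with imperfect information, and leaves the comparison of their decidable fragments open [4].

The closest earlier arguments concern one-goal strategy logic, which is the case of a single block. Mogavero et al. [12] showed that its strategies can be chosen history by history. Gardy, Bouyer, and Markey [7, Prop. 2] reproved this through a turn-based parity game. Like them, we prove one implication for each side and conclude by determinacy.

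Kaiser [8] showed that the two-player game quantifier preserves $\omega$-regularity; see also [9, Sec. 5]. Combining this with a parameterized version of [7] is the shortest route to decidability that we can assemble from the literature. Besides our two imported facts, that route needs an arena with a quantifier subgame at each state, a passage from strategies in that arena to dependence maps, and positional determinacy on infinite graphs. The time bound also needs a parity-game solver. In our proof, the quantifier exchange replaces the first two items, and the proof of Lemma 2 covers the last two.

Several of our tools have known origins. Forceable sets are effectivity functions, as in Pauly [14]. Lemma 2 is a form of the positional determinacy theorem of Emerson and Jutla [6] and Mostowski [13]. Its proof follows Zielonka's plan [18] of taking a maximal winning region and removing the most significant color. Le Roux [10] already gave proofs without attractors. Working with families of sets shortens the induction, because the families simply absorb the removed vertices. Finally, writing local choices as the letters of a word is familiar from alternation removal; see [5].

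## 3 Preliminaries

We fix finite sets $\mathit{AP}$ of atomic propositions and $\mathit{Agts}$ of agents. For an infinite word $p$, we write $p(t)$ for its letter at position $t\ge0$ and $p[0,t]$ for the prefix ending there. We identify a tuple of infinite words with the corresponding word of tuples.

**Concurrent Game Structures.** A concurrent game structure [1] is a tuple $\mathcal G=(S,s_0,\mathbb A,\kappa,L)$. Here $S$ and $\mathbb A$ are finite nonempty sets of states and actions, $s_0\in S$ is initial, $\kappa:S\times\mathbb A^{\mathit{Agts}}\to S$ gives the transitions, and $L:S\to2^{\mathit{AP}}$ labels the states. A *strategy* is a function $S^+\to\mathbb A$. The *play* of strategies $(f_\alpha)_{\alpha\in\mathit{Agts}}$ from $s$ is the path $p$ with $p(0)=s$ and $p(t+1)=\kappa\big(p(t),(f_\alpha(p[0,t]))_\alpha\big)$.

**Parity Automata.** Suppose a set is colored with finitely many natural numbers. An infinite sequence of its elements has *parity* $i\in\{0,1\}$ if the least color occurring infinitely often is congruent to $i$ modulo 2.

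A nondeterministic parity automaton (NPA) over a finite alphabet $\Sigma$ is a tuple $(Q,q_0,\delta,c)$ with a finite state set $Q$, initial state $q_0$, transitions $\delta:Q\times\Sigma\to2^Q$, and colors $c:Q\to\mathbb N$. It accepts a word if some run on that word has parity 0. A deterministic parity automaton (DPA) has $\delta:Q\times\Sigma\to Q$. Adding 1 to all colors complements a DPA. An NPA can project away a component of the alphabet by guessing it, without additional states.

We import the following two facts.

**Proposition 1** ([15, 16, 17]).

1. *An LTL formula $\psi$ can be translated in exponential time into an equivalent NPA with $2^{O(|\psi|)}$ states.*
2. *An NPA with $N$ states over $\Sigma$ can be translated into an equivalent DPA with $2^{\mathrm{poly}(N)}$ states and $\mathrm{poly}(N)$ colors, in time $\mathrm{poly}(|\Sigma|)\cdot2^{\mathrm{poly}(N)}$.*

The sources state these for Büchi automata. An NPA becomes a Büchi automaton with $O(N^2)$ states by guessing its least recurring color and a position after which no smaller color occurs.

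**Quantifier Blocks.** Let $\flat=\mathbb Q_1x_1\dots\mathbb Q_nx_n$ with $\mathbb Q_\ell\in\{\exists,\forall\}$. We write $\flat\vec f$ when these quantifiers range over strategies $f_1,\dots,f_n$, and $\flat\vec a$ when they range over actions $a_1,\dots,a_n$. We set $\flat^0:=\flat$ and obtain $\flat^1$ by swapping $\exists$ and $\forall$. Over either domain, $\neg\flat^0.P$ is equivalent to $\flat^1.\neg P$. Also, if $P$ implies $P'$, then $\flat.P$ implies $\flat.P'$.

## 4 HyperSL[SPE]

**Definition 1** ([3]). A HyperSL[SPE] formula is an expression

$$\varphi=\flat_1\dots\flat_m.\ \psi\,[\pi_k:\vec x_k]_{k=1}^m\qquad(m\ge1).$$

The blocks $\flat_k$ quantify pairwise distinct strategy variables, and the *profile* $\vec x_k$ maps each agent to a variable of $\flat_k$. The body $\psi$ is an LTL formula with atoms $b_{\pi_k}$, for $b\in\mathit{AP}$, and $\theta_{\pi_k}$, for a nested, closed HyperSL[SPE] formula $\theta$. The *block-rank* of $\varphi$ is the largest number of blocks in $\varphi$ or in a formula nested in it.

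To evaluate $\varphi$ in a state $\dot s$, let the quantifiers range over strategies. Bind $\pi_k$ to the play from $\dot s$ in which each agent $\alpha$ uses the strategy chosen for $\vec x_k(\alpha)$. Then evaluate $\psi$ synchronously on these paths. The atom $b_\pi$ holds if the current state of $\pi$ is labeled with $b$, and $\theta_\pi$ holds if $\theta$ holds in that state.

The *model-checking problem* asks, given $\mathcal G$, $\dot s$, and $\varphi$, whether $\varphi$ holds in $\dot s$.

## 5 Model Checking of HyperSL[SPE]

**Theorem 1.** *Model checking for HyperSL[SPE] on finite concurrent game structures is decidable.*

We first eliminate a single block. Fix $\mathcal G$, a state $\dot s$, a block $\flat=\mathbb Q_1x_1\dots\mathbb Q_nx_n$, and a profile $\vec x$ over its variables.

For $\vec a\in\mathbb A^n$, let $\mathit{step}(s,\vec a)$ be the successor of $s$ when every agent $\alpha$ with $\vec x(\alpha)=x_\ell$ plays $a_\ell$. For strategies $\vec f$ and a history $h\in S^+$, put $\vec f(h):=(f_1(h),\dots,f_n(h))$. The resulting play $p=\mathit{play}(\vec f)$ satisfies

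$$p(0)=\dot s,\qquad p(t+1)=\mathit{step}\big(p(t),\vec f(p[0,t])\big).$$

Also fix a DPA $\mathcal D=(Q,q_0,\delta,c)$ over $\Sigma\times S$. The $\Sigma$-component will carry the paths of the outer blocks. We seek a DPA for the language

$$\flat\mathcal D:=\big\{w\in\Sigma^\omega\ \big|\ \flat\vec f.\ \mathcal D\text{ accepts }(w,\mathit{play}(\vec f))\big\}.$$

### 5.1 Summarizing a Block by Guides

For $i\in\{0,1\}$, call $X\subseteq S$ *$i$-forceable at $s$* if $\flat^i\vec a.\ \mathit{step}(s,\vec a)\in X$. The whole set $S$ is always $i$-forceable. Negating the quantifiers shows that, for all $X$ and $s$,

$$X\text{ is 0-forceable at }s\quad\text{or}\quad S\setminus X\text{ is 1-forceable at }s.\tag{1}$$

**Example 1.** Let $\flat=\exists x\,\forall y\,\exists z$, $\mathbb A=\{0,1\}$, $S=\{0,1,2,3\}$, and $\mathit{step}(s,\vec a)=a_1+a_2+a_3$. A set is 0-forceable iff it contains 1 or 2. It is 1-forceable iff it contains both. △

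**Definition 2.** Let $\Gamma_i$ be the finite set of maps $g:Q\times S\to2^S$ such that $g(q,s)$ is $i$-forceable at $s$ for all $q,s$. Let $w\in\Sigma^\omega$ and $r\in\Gamma_i^\omega$. A path $p\in S^\omega$ *follows $r$ on $w$* if $p(0)=\dot s$ and

$$p(t+1)\in r(t)\big(q_t,p(t)\big)\quad\text{for all }t,$$

where $q_0q_1\dots$ is the run of $\mathcal D$ on $(w,p)$. We call $r$ an *$i$-guide for $w$* if this run has parity $i$ for every $p$ that follows $r$ on $w$.

**Proposition 2.** *A word belongs to $\flat\mathcal D$ if and only if it has a 0-guide.*

We show that a guide of either kind settles membership, and then that every word has a guide.

**Lemma 1.** *If $w$ has a 0-guide, then $w\in\flat\mathcal D$. If $w$ has a 1-guide, then $w\notin\flat\mathcal D$.*

*Proof.* For every block $\flat'$ of length $n$ and every predicate $P$ on $S^+\times\mathbb A^n$,

$$\forall h.\ \flat'\vec a.\ P(h,\vec a)\quad\Longrightarrow\quad\flat'\vec f.\ \forall h.\ P(h,\vec f(h)).\tag{2}$$

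This follows by induction on $n$, the case $n=0$ being trivial. If the first quantifier is existential, choose a suitable $a_1$ for each $h$ and call it $f_1(h)$. If it is universal, let $f_1$ be arbitrary. In both cases, the premise holds for the remaining quantifiers and the predicate $P(h,f_1(h),a_2,\dots,a_n)$, so the induction hypothesis applies.

Now let $r$ be an $i$-guide for $w$. For a history $h=h(0)\dots h(t)$, let $q_h$ be the state of $\mathcal D$ after reading the letters $(w(\ell),h(\ell))$ for $\ell<t$. Let $P(h,\vec a)$ be the statement

$$\mathit{step}(h(t),\vec a)\in r(t)(q_h,h(t)).$$

Since $r(t)\in\Gamma_i$, the premise of (2) holds for $\flat^i$. Whenever $\vec f$ satisfies $\forall h.\,P(h,\vec f(h))$, the path $\mathit{play}(\vec f)$ follows $r$ on $w$. Hence

$$\flat^i\vec f.\ \text{the run of $\mathcal D$ on }(w,\mathit{play}(\vec f))\text{ has parity }i.$$

For $i=0$ this says $w\in\flat\mathcal D$, and for $i=1$ it is the negation. ∎

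### 5.2 Existence of Guides

The existence of guides rests on (1), so we state the argument for arbitrary families of sets with that property.

**Definition 3.** A *frame* is a set $V$, colored with finitely many natural numbers, together with families $F_0(v),F_1(v)\subseteq2^V$ for each $v\in V$. We require that whenever $V$ is the disjoint union of $X_0$ and $X_1$, every $v$ satisfies $X_0\in F_0(v)$ or $X_1\in F_1(v)$.

An *$i$-witness* is a map $R:U\to2^U$, with $U\subseteq V$, such that $R(v)\in F_i(v)$ for all $v\in U$ and every $R$-path has parity $i$. An *$R$-path* is an infinite sequence $v_0v_1\dots$ in $U$ with $v_{t+1}\in R(v_t)$ for all $t$.

**Lemma 2.** *Every frame has a 0-witness and a 1-witness with complementary domains.*

*Proof.* We use induction on the number of colors. If $V$ is empty, take the empty maps. Otherwise, let $e$ be the least color, $i:=e\bmod2$, and $j:=1-i$.

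Consider any $j$-witness $R$, with domain $U$. Split $V\setminus U$ into the set $Z$ of its elements of color $e$ and the remainder $Y$. For $v\in Y$ and $X\subseteq Y$, define

$$X\in F'_i(v):\iff X\cup Z\in F_i(v),\qquad X\in F'_j(v):\iff X\cup U\in F_j(v).$$

As $V$ is the disjoint union of $Y$, $Z$, and $U$, this makes $Y$ a frame. It lacks the color $e$, so by induction it has witnesses $R'_i$ and $R'_j$ whose domains are complementary in $Y$. One of three cases applies.

- **(a)** Some $v\in Z$ has $U\in F_j(v)$. Extend $R$ by $v\mapsto U$. The result is a $j$-witness, since each of its paths is an $R$-path after one step.

- **(b)** The domain of $R'_j$ is nonempty. Extend $R$ to this domain by $v\mapsto R'_j(v)\cup U$. The result is a $j$-witness, since each of its paths either enters $U$ and continues as an $R$-path, or is an $R'_j$-path.

- **(c)** Neither holds. Then $Y\cup Z\in F_i(v)$ for all $v\in Z$, and $R'_i$ has domain $Y$. Map each $v\in Z$ to $Y\cup Z$ and each $v\in Y$ to $R'_i(v)\cup Z$. A path of this map either visits $Z$ infinitely often, and so has least recurring color $e$, or is eventually an $R'_i$-path. The map is therefore an $i$-witness with domain $V\setminus U$, as required.

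It remains to find an $R$ for which (c) applies. Order the $j$-witnesses by extension. The empty map is one. The union of a chain is also one, because a path that starts in the domain of a member is a path of that member. By Zorn's lemma there is a maximal $j$-witness, and for it (a) and (b) are impossible. ∎

*Proof of Proposition 2.* By Lemma 1, it suffices to show that every $w$ has a 0-guide or a 1-guide. Let $V:=\mathbb N\times Q\times S$. Give $v=(t,q,s)$ the color $c(q)$, and for $s'\in S$ and $X\subseteq V$ define

$$v\cdot s':=\big(t+1,\ \delta(q,(w(t),s)),\ s'\big),$$

$$X\in F_i(v):\iff\{s'\mid v\cdot s'\in X\}\text{ is $i$-forceable at }s.$$

By (1), this is a frame. By Lemma 2, $(0,q_0,\dot s)$ lies in the domain of an $i$-witness $R$ for some $i$. Set

$$r(t)(q,s):=\begin{cases}\{s'\mid v\cdot s'\in R(v)\}&\text{if }v=(t,q,s)\text{ is in the domain of }R,\\ S&\text{otherwise.}\end{cases}\tag{3}$$

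Then $r\in\Gamma_i^\omega$. If $p$ follows $r$ on $w$, with run $q_0q_1\dots$, induction on $t$ shows that the triples $(t,q_t,p(t))$ form an $R$-path. The run thus has parity $i$, and $r$ is an $i$-guide. ∎

### 5.3 Eliminating a Block

**Lemma 3.** *Let $N=|Q|\cdot|S|$. One can compute a DPA for $\flat\mathcal D$ with $2^{2^{\mathrm{poly}(N)}}$ states and $2^{\mathrm{poly}(N)}$ colors. The time is polynomial in this state bound and in $|\Sigma|$, $|\mathcal G|$, $n$, and $|\mathbb A|^n$.*

*Proof.* Compute $\Gamma_0$, which has at most $2^{N|S|}$ elements, by evaluating the block over actions. Let $\mathcal B$ be the NPA over $\Sigma\times\Gamma_0$ with states $Q\times S$, initial state $(q_0,\dot s)$, color $c(q)+1$ at $(q,s)$, and transitions

$$(q,s)\xrightarrow{(\sigma,g)}\big(\delta(q,(\sigma,s)),\,s'\big)\qquad\text{for }s'\in g(q,s).$$

Its runs on $(w,r)$ are exactly the sequences $(q_t,p(t))_{t}$ for which $p$ follows $r$ on $w$. So $\mathcal B$ accepts $(w,r)$ iff $r$ is *not* a 0-guide for $w$.

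Determinize $\mathcal B$, complement the result, project away $\Gamma_0$, and determinize again. The final DPA accepts the words that have a 0-guide, which by Proposition 2 form $\flat\mathcal D$. The bounds follow by applying Proposition 1(2) twice. ∎

### 5.4 Model-Checking Algorithm

*Proof of Theorem 1.* Let $\varphi=\flat_1\dots\flat_m.\,\psi[\pi_k:\vec x_k]_{k=1}^m$. We evaluate nested formulas in all states, innermost first, and record the answers as fresh atomic propositions. We may thus assume that $\psi$ has no nested formulas.

By Proposition 1, we can compute a DPA $\mathcal D_m$ over $S^m$ that accepts exactly the tuples of paths satisfying $\psi$. For $k=m,\dots,1$, apply Lemma 3 to $\flat_k$, $\vec x_k$, and $\mathcal D_k$, with $\Sigma=S^{k-1}$. This yields a DPA $\mathcal D_{k-1}$ for $\flat_k\mathcal D_k$.

By Definition 1, the path bound to $\pi_k$ depends only on the strategies $\vec f_k$ of block $\flat_k$. Call it $\mathit{play}_k(\vec f_k)$. Downward induction on $k$ shows that $\mathcal D_k$ accepts $(p_1,\dots,p_k)$ iff

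$$\flat_{k+1}\vec f_{k+1}\dots\flat_m\vec f_m.\ \ \big(p_1,\dots,p_k,\mathit{play}_{k+1}(\vec f_{k+1}),\dots,\mathit{play}_m(\vec f_m)\big)\models\psi.$$

So $\varphi$ holds in $\dot s$ iff $\mathcal D_0$ accepts the only word over its one-letter alphabet. The run on that word ends in a cycle, and we check whether the least color on the cycle is even. ∎

### 5.5 Model-Checking Complexity

Constructing $\mathcal D_0$ is wasteful. We save two exponentials by running the proof of Lemma 2 on the outermost block.

**Theorem 2.** *For each fixed $m\ge1$, model checking HyperSL[SPE] formulas of block-rank at most $m$ on finite concurrent game structures is in $2m$-EXPTIME.*

*Proof.* Nesting leads to at most $|\varphi|\cdot|S|$ checks of formulas without nesting, so consider one such formula, with $m$ blocks. Write $\exp_\ell$ for a quantity bounded by an $\ell$-fold exponential of a polynomial in $|\mathcal G|+|\varphi|$.

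The automaton $\mathcal D_m$ has $\exp_2$ states and $\exp_1$ colors. Applying Lemma 3 a total of $m-1$ times, we obtain $\mathcal D_1=(Q,q_0,\delta,c)$ in time $\exp_{2m}$. It has $\exp_{2m}$ states and $d=\exp_{2m-1}$ colors.

For the remaining block, $\Sigma$ has one letter. We can therefore drop the coordinate $t$ from the frame in the proof of Proposition 2, which leaves a frame with $N=|Q|\cdot|S|$ elements. An $i$-witness whose domain contains $(q_0,\dot s)$ gives a constant $i$-guide by (3), exactly as before. By Lemma 1, $\varphi$ holds in $\dot s$ iff $i=0$.

To compute the witnesses, follow the proof of Lemma 2. Start with the empty $R$ and apply (a) or (b) until (c) is reached. Each extension enlarges $U$, so there are at most $N+1$ rounds. Each round makes one recursive call with fewer colors, at most $N$ membership tests for the families $F_j(v)$, and polynomially many other steps. This amounts to $(N+1)^{O(d)}$ steps and tests in total.

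A test at any depth of the recursion reduces to one forceability test in $\mathcal G$, which takes time $\exp_1$ by enumerating action tuples. Since $d\log(N+1)=\exp_{2m-1}$, the total time is $\exp_{2m}$. ∎

## 6 Conclusion

For an $\omega$-regular objective on a finite game structure, a block of strategy quantifiers that builds one path can be replaced by an existential and a universal quantifier over words. Decidability of HyperSL[SPE] then follows from complementation and projection of word automata. This also explains why alternation inside a block does not raise the height of the exponential tower: it is resolved over the finite set of actions, when the forceable sets are computed.

## References

[1] R. Alur, T. A. Henzinger, O. Kupferman. Alternating-time temporal logic. *J. ACM* 49(5), 2002.

[2] R. Beutner, B. Finkbeiner. HyperATL\*: A logic for hyperproperties in multi-agent systems. *Log. Methods Comput. Sci.* 19(2), 2023.

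[3] R. Beutner, B. Finkbeiner. Hyper Strategy Logic. *AAMAS*, 2024. Full version: arXiv:2403.13741.

[4] R. Beutner, B. Finkbeiner. Strategy logic, imperfect information, and hyperproperties. arXiv:2510.03952, 2025.

[5] U. Boker, D. Kuperberg, K. Lehtinen, M. Skrzypczak. On the succinctness of alternating parity good-for-games automata. arXiv:2009.14437, 2020.

[6] E. A. Emerson, C. S. Jutla. Tree automata, mu-calculus and determinacy. *FOCS*, 1991.

[7] P. Gardy, P. Bouyer, N. Markey. Dependences in Strategy Logic. arXiv:1708.05849, 2017.

[8] Ł. Kaiser. Game quantification on automatic structures and hierarchical model checking games. *CSL*, 2006.

[9] D. Kuperberg, D. Niwiński, P. Parys, M. Skrzypczak. Generalised quantifiers based on Rabin-Mostowski index. arXiv:2601.04739, 2026.

[10] S. Le Roux. Memoryless determinacy of infinite parity games: Another simple proof. arXiv:1803.00655, 2018.

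[11] V. Malvone, A. Murano, L. Sorrentino. Concurrent multi-player parity games. *AAMAS*, 2016.

[12] F. Mogavero, A. Murano, G. Perelli, M. Y. Vardi. Reasoning about strategies: On the model-checking problem. *ACM Trans. Comput. Log.* 15(4), 2014.

[13] A. W. Mostowski. Games with forbidden positions. Research Report 78, University of Gdańsk, 1991.

[14] M. Pauly. *Logic for Social Software*. PhD thesis, University of Amsterdam, 2001.

[15] N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Log. Methods Comput. Sci.* 3(3), 2007.

[16] S. Safra. On the complexity of ω-automata. *FOCS*, 1988.

[17] M. Y. Vardi, P. Wolper. Reasoning about infinite computations. *Inf. Comput.* 115(1), 1994.

[18] W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theor. Comput. Sci.* 200, 1998.
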